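\documentclass[a4paper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defin}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\mathcal{O}_m}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}

\title{Uniqueness of the Overfitting Attractor in Multi-Layer Perceptrons: A Sharp Sample Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many noisy samples does a neural network need before its training error has only one global minimizer, up to symmetry? For $\tanh$ perceptrons of any depth with $p$ parameters and one output, we show that $p+1$ samples suffice, with probability one and at every noise level. The set of minimizers is then either empty or a single symmetry orbit of nondegenerate attractors, and each of the finitely many critical values corresponds to exactly one function. Further outputs require no further samples. The bound $p+1$ is optimal for every architecture with one output and at least two inputs, and we determine the exact threshold for all three-layer perceptrons with one output. For almost every target with the architecture of the trained network, a minimizer exists with probability exponentially close to one in the sample size.
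\end{abstract}

\end{frontmatter}

\section{Introduction}

A network that minimizes its training error on noisy data does not reproduce the target, and it is natural to ask whether the data single out one such overfitting solution. Maleknia and Sato \cite{MS} make this the last stage of their saddle--saddle--attractor scenario. They consider a $\tanh$ perceptron with one hidden layer and $p$ parameters, trained on $n\ge p$ samples with noise level $\tau$. Their Theorem~3.1 states that, if training stays bounded, the global minimizer is unique up to symmetry with probability $1-\exp(-(r/\tau-\sqrt n)^2/2)$. Here $r$ is an unquantified reach, and the underlying tail bound requires $\tau\sqrt n\le r$. They ask for sharper conditions for uniqueness. The best condition that we know how to extract from the rest of the literature is $n\ge 2p+1$, which makes the fitted function almost surely unique \cite{Pazman,Sontag02,GT}.

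Our main result (Theorem~\ref{th:main}) holds for any depth, any target and any $\tau>0$. Let $N$ be the number of parameters that the network would have with a single output. If $n\ge N+1$, then with probability one the global minimizers, if there are any, form one symmetry orbit, have positive definite Hessian, and are separated in training error from parameters at infinity. For one output, $N=p$. In that case uniqueness fails with positive probability at $n=p$, however small the noise, for every architecture with at least two inputs and for every three-layer perceptron with at least two hidden neurons (Theorem~\ref{th:sharp}). For several outputs, $N+1<p$, so we need fewer samples than \cite{MS}. The same argument lowers $2p+1$ to $p+1$ for every real-analytic regression model (Corollary~\ref{cor:analytic}).

Section~\ref{sec:prelim} fixes the notation and reviews earlier work. Section~\ref{sec:generic} proves the main theorem, draws its consequences for gradient descent, and bounds the probability that no minimizer exists. Section~\ref{sec:minimal} treats the minimal model of \cite{MS} and the optimality of the threshold. Section~\ref{sec:conclusion} lists what remains open.

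\section{Preliminaries}\label{sec:prelim}

\subsection{Gradient descent for multi-layer perceptrons}

Consider a multi-layer perceptron (MLP) with $d$ inputs, $k$ outputs and $H\ge1$ hidden layers of widths $m=(m_1,\dots,m_H)$. Put $m_0=d$ and $m_{H+1}=k$. On an input $z\in\R^d$ it computes
\[
h^0=z,\qquad q^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\tanh q^\ell,\qquad f(z;\theta)=q^{H+1}.
\]
The case $H=1$ is the three-layer perceptron. We use the following notation:
\begin{itemize}
\item $\theta=(W^\ell,b^\ell)_{\ell=1}^{H+1}\in\Theta_m=\R^p$, where $p=\sum_{\ell=1}^{H+1}m_\ell(m_{\ell-1}+1)$;
\item $N=p-(k-1)(m_H+1)$, which does not depend on $k$ and equals $m(d+2)+1$ when $H=1$;
\item $G$: the group generated by permutations of the neurons within a hidden layer and by simultaneous sign changes of the incoming weights, bias and outgoing weights of a hidden neuron;
\item $\Psi=\tanh\circ\dots\circ\tanh$ ($H$ times).
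\end{itemize}
The group $G$ preserves $f$ and has order $\prod_{\ell=1}^H2^{m_\ell}m_\ell!$. Using one neuron per layer, the MLP realizes every function $c+v\Psi(w\cdot z)$.

A dataset is a point $D=(x,y)\in\R^{nd}\times\R^{nk}$, with samples $(x_i,y_i)$. Let $F_x(\theta)=(f(x_i;\theta))_{i=1}^n$, let $J_x(\theta)$ be its Jacobian, and from now on let $r=y-F_x(\theta)$ be the residual. The training error and its gradient are
\[
L(\theta;D)=\frac1{2n}\|r\|^2,\qquad \nabla_\theta L=-\frac1nJ_x(\theta)^{\top}r .
\]
Gradient descent is the iteration $\theta(t+1)=\theta(t)-\eta\nabla L(\theta(t))$. As in \cite{MS}, a trajectory satisfies the strong descent condition if, for some $\kappa>0$ and all $t$,
\begin{equation}\tag{SD}\label{eq:SD}
L(\theta(t))-L(\theta(t+1))\ge\kappa\|\nabla L(\theta(t))\|^2 .
\end{equation}

The maps $f$ and $L$ are analytic. They are also definable in the real exponential field, which is o-minimal \cite{Wilkie}. We use the following standard consequences \cite[Chapters 3--5]{vdD}. Definable sets are Borel and have finitely many connected components. Their dimension is not increased by definable maps and is preserved by definable injections. A definable subset of $\R^p$ of dimension less than $p$ is Lebesgue null. A nonempty definable set satisfies $\dim(\overline S\setminus S)<\dim S$. A definable family of sets has finite VC dimension.

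\subsection{Vanishing gradient and reducible networks}

Fukumizu and Amari \cite{FA} traced plateaus to critical points that a network inherits from a smaller one; see also \cite{Simsek}. We call $\theta$ \emph{irreducible} if every hidden neuron has a nonzero vector of incoming weights and a nonzero vector of outgoing weights, and no two neurons of the same hidden layer have equal or opposite pairs (incoming weights, bias). The irreducible parameters form an open set of full measure, on which $G$ acts freely. We rely on two known properties.

\begin{thm}[Grohs and Tr\"odler; Vla\v{c}i\'c and B\"olcskei]\label{th:known}
Let $\theta\in\Theta_m$ be irreducible.
\begin{enumerate}
\item[(a)] The $p$ functions $\partial f(\cdot;\theta)/\partial\theta_j$ are linearly independent \cite[Theorem~1.3]{GT}.
\item[(b)] If $\theta'\in\Theta_m$ is irreducible and $f(\cdot;\theta')=f(\cdot;\theta)$, then $\theta'\in G\theta$ \cite{VB}.
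\end{enumerate}
\end{thm}

For one hidden layer these go back to Fukumizu \cite{Fukumizu} and Sussmann \cite{Sussmann}. Part (a) implies that an irreducible network is nonconstant. It also implies that $\tanh q_1,\dots,\tanh q_j$ are linearly independent whenever the $q_i$ are nonconstant affine functions, no two of which are equal or opposite.

\subsection{Overfitting}

In the data model of \cite{MS}, the $x_i$ are i.i.d.\ with a density $\rho$, and $y_i=T(x_i)+\xi_i$ with independent noise $\xi_i\sim\mathcal N(0,\tau^2I_k)$. For every measurable target $T$ and every $\tau>0$, the dataset has a density. A statement about Lebesgue almost every $D$ therefore holds with probability one.

The closest earlier result is due to Sontag \cite{Sontag96}. With about $2p$ generic samples, he proved that the critical points of an analytic least-squares problem realize only countably many functions, and only finitely many for three-layer $\tanh$ perceptrons. We follow him in using Sard's theorem, o-minimality and reduction to smaller models. P\'azman \cite{Pazman} proved almost sure uniqueness of the fitted vector $F_x(\theta)$ in nonlinear regression, and Cox \cite{Cox} gave a general criterion for uniqueness of a random minimizer. Any two analytic functions in a $p$-parameter family are distinguished by $2p+1$ generic inputs \cite{Sontag02,Amir}, and recent work on $\tanh$ networks uses the same sample size \cite{GT}. For the population error of a three-layer perceptron with a random target, Benning and Dereich \cite{BD} proved that irreducible critical points are nondegenerate.

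A parameter fixed \emph{before} the inputs are drawn is known to have its function identified by $p+1$ samples \cite{Amir,Alberti}. This does not apply to a minimizer. A minimizer depends on the data, and it could lie with positive probability at a singular point of $F_x(\Theta_m)$, just as the projection onto a polyhedron often lies at a vertex. Our main step, Proposition~\ref{prop:rank}, shows that this does not happen once $n>N$.

\section{Generic Analysis}\label{sec:generic}

\begin{defin}
The \textbf{overfitting region} is
\[
\Om=\{\theta\in\Theta_m\mid L(\theta;D)=L_*\},\qquad L_*=\inf_{\Theta_m}L(\cdot\,;D).
\]
\end{defin}

It is convenient to work first with general families, keeping track of the parameters that enter linearly.

\begin{defin}
A \textbf{model} is a family
\[
f(z;\theta)=\psi(z;a)+V\phi(z;a),\qquad \theta=(a,V)\in A\subseteq\R^{s_0}\times\R^{k\times M}.
\]
Here $A$ is open, $s_0,M\ge0$, and $\psi,\phi$ are analytic on $\R^d\times A_0$, where $A_0$ is the projection of $A$ to $\R^{s_0}$. The model has $s=s_0+kM$ parameters and \textbf{size} $\nu=s_0+M$. It is \textbf{regular} if the $s$ functions $\partial f(\cdot;\theta)/\partial\theta_j$ are linearly independent for every $\theta\in A$.
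\end{defin}

We define $F_x$, $J_x$ and $L$ for a model as before. In a regular model, the vectors $\phi(z;a)$, $z\in\R^d$, span $\R^M$ for each $a\in A_0$. By Theorem~\ref{th:known}(a), the irreducible parameters of an MLP form a regular model of size $N$, with $\psi=0$ and $\phi=(h^H,1)$.

\begin{lem}\label{lem:zeros}
Let $g$ be a real analytic function on $Z\times\Omega$, where $Z$ and $\Omega$ are open subsets of Euclidean spaces and $Z$ is connected. The set of $(\omega,z^1,\dots,z^c)$ such that $g(\cdot,\omega)\not\equiv0$ and $g(z^i,\omega)=0$ for all $i$ is covered by countably many analytic submanifolds of codimension $c$.
\end{lem}

\begin{proof}
The function $g(\cdot,\omega)$ vanishes to finite order at $z^i$. Hence some multi-index $\alpha_i$ satisfies $\partial_z^{\alpha_i}g(z^i,\omega)=0$ and $\nabla_z\partial_z^{\alpha_i}g(z^i,\omega)\ne0$. For fixed $\alpha_1,\dots,\alpha_c$, these conditions define a submanifold of codimension $c$.
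\end{proof}

Below about $2s$ samples, $J_x$ may lose rank at some parameters. The next proposition shows that these parameters are almost never critical. Each lost unit of rank gives the residual one more degree of freedom, but it also constrains one more input, and the two effects cancel.

\begin{prop}\label{prop:rank}
Consider a regular model of size $\nu<n$. For almost every $D$, the Jacobian $J_x(\theta)$ is injective at every critical point $\theta$ of $L$.
\end{prop}

\begin{proof}
We first show that, for almost every $x$, the vectors $\phi(x_i;a)$ span $\R^M$ for all $a\in A_0$. Suppose that their span has dimension $\mu<M$, and relabel the samples so that the first $\mu$ vectors are a basis. By regularity, some minor of order $\mu+1$ of
\[
[\phi(x_1;a),\dots,\phi(x_\mu;a),\phi(z;a)]
\]
is a nonzero function of $z$. It vanishes at $x_{\mu+1},\dots,x_n$. There are finitely many choices of $\mu$, labelling and minor. By Lemma~\ref{lem:zeros}, $(a,x)$ therefore lies in a fixed countable union of manifolds, of dimensions $s_0+nd-(n-\mu)<nd$. The projection of this union to $\R^{nd}$ is null.

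Take $x$ outside that null set, and let $\theta$ be a critical point at which $J_x(\theta)$ has rank $t<s$. Choose $M$ samples whose vectors $\phi(x_i;a)$ are independent. The corresponding $kM$ rows of $J_x(\theta)$ are independent, as the columns belonging to $V$ show. Add $t-kM$ rows to obtain a basis of the row space. After relabelling, these $t$ basis rows belong to the first
\[
c=M+t-kM<\nu
\]
samples.

By regularity, the rows $\nabla_\theta f_j(z;\theta)$, for $z\in\R^d$ and $j\le k$, span $\R^s$. Thus, for some $j$, a minor of order $t+1$ of the basis rows together with $\nabla_\theta f_j(z;\theta)$ is a nonzero function of $z$. It depends analytically on $(\theta,x_1,\dots,x_c)$ and vanishes at $x_{c+1},\dots,x_n$. Lemma~\ref{lem:zeros} places $(\theta,x)$ in one of countably many manifolds of dimension $s+nd-(n-c)$.

Since $\theta$ is critical, $r$ is orthogonal to the columns of $J_x(\theta)$. Choose $t$ independent columns. Over the open part of our manifold where these columns are independent, their orthogonal complements form a vector bundle of rank $nk-t$. Hence $(\theta,x,r)$ lies in one of countably many manifolds of dimension
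\[
s+nd-(n-c)+(nk-t)=n(d+k)+\nu-n<n(d+k).
\]
Again only finitely many discrete choices were made. The images of these manifolds under the smooth map $(\theta,x,r)\mapsto(x,F_x(\theta)+r)$ form a null set containing $D$.
\end{proof}

For such a model, put
\[
\mathcal C=\{(x,\theta,r)\mid J_x(\theta)\text{ is injective},\ J_x(\theta)^\top r=0\},
\]
and let $\pi(x,\theta,r)=(x,F_x(\theta)+r)$. The set $\mathcal C$ is a vector bundle of rank $nk-s$ over an open subset of $\R^{nd}\times A$. Its dimension is therefore $n(d+k)$, that of the space of datasets. This allows us to treat critical points as generic parameters.

\begin{prop}\label{prop:transfer}
Consider a regular model of size $\nu<n$, and fix a null set $\mathcal Z\subset\mathcal C$. For almost every $D$, every critical point $\theta$ has invertible Hessian and satisfies $(x,\theta,r)\in\mathcal C\setminus\mathcal Z$. In particular, any property that holds for almost every pair $(x,\theta)$ holds at all critical points, for almost every $D$.
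\end{prop}

\begin{proof}
By Proposition~\ref{prop:rank}, we may assume that all critical points lie in $\mathcal C$. The set $\pi(\mathcal Z)$ is null, because $\pi$ is a smooth map between manifolds of equal dimension. The preimage in $\mathcal C$ of a null set of pairs $(x,\theta)$ is null, which gives the last assertion.

In the coordinates $(x,\theta,y)$, the manifold $\mathcal C$ is cut out by $\nabla_\theta L=0$. This map is a submersion there, since its derivative in $y$ is $-J_x^\top/n$. So $(0,u,0)$ is tangent to $\mathcal C$ exactly when $\nabla_\theta^2L\,u=0$. The Hessian is thus singular exactly where $d\pi$ is singular, and Sard's theorem concludes the proof.
\end{proof}

The first generic property that we transfer is a variant of the pointwise identification results of \cite{Amir,Alberti}, in which the size replaces the number of parameters.

\begin{lem}\label{lem:ident}
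Let $f$ be a regular model of size $\nu<n$ with $s$ parameters, and let $\tilde f$ be a model with at most $s$ parameters. Write $x^-=(x_1,\dots,x_{n-1})$. For almost every $(x,\theta)$:
\begin{enumerate}
\item[(a)] $J_{x^-}(\theta)$ is injective;
\item[(b)] every $\tilde\theta$ with $\tilde F_x(\tilde\theta)=F_x(\theta)$ satisfies $\tilde f(\cdot;\tilde\theta)=f(\cdot;\theta)$.
\end{enumerate}
\end{lem}

\begin{proof}
The exceptional sets below are projections of locally closed sets. They are therefore $\sigma$-compact, and Fubini's theorem applies to them.

(a) Fix $\theta$. Choosing $M$ inputs with independent vectors $\phi$ reduces the kernel of the Jacobian to dimension at most $s_0$. By regularity, one further input can always reduce a nonzero kernel. Thus $\nu\le n-1$ suitable inputs give injectivity. Some maximal minor is then a nonzero analytic function of $x^-$, so it is nonzero almost everywhere.

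(b) Fix $x^-$. For a set $I$ of $s$ among the $(n-1)k$ output coordinates, let $F_I$ and $\tilde F_I$ be the corresponding maps to $\R^s$. The critical values of $\tilde F_I$ form a null set. Hence $F_I(\theta)$ is a regular value of $\tilde F_I$ for almost every $\theta$ at which $F_I$ is a local diffeomorphism. The preimage of such a value is discrete, and possibly empty. Together with (a), this shows that for almost every $(x^-,\theta)$ only countably many $\tilde\theta$ satisfy $\tilde F_{x^-}(\tilde\theta)=F_{x^-}(\theta)$. Each of them that realizes a function different from $f(\cdot;\theta)$ is excluded by almost every $x_n$.
\end{proof}

\begin{prop}\label{prop:ties}
Fix countably many regular models, each of size less than $n$. For almost every $D$, any two of their critical points with the same training error realize the same function.
\end{prop}

\begin{proof}
It suffices to consider two models, possibly equal. For each, cover the set where $d\pi$ is invertible by countably many open sets on which $\pi$ is a diffeomorphism. This gives countably many smooth branches $\theta_\alpha(D)$ of critical points, defined on open sets of datasets. By Proposition~\ref{prop:transfer}, they contain all critical points for almost every $D$.

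Let $L_\alpha(D)$ and $\hat y_\alpha(D)$ be the training error and the fitted vector along a branch. Criticality gives $\nabla_yL_\alpha=(y-\hat y_\alpha)/n$, so
\[
\nabla_y(L_\alpha-L_\beta)=(\hat y_\beta-\hat y_\alpha)/n .
\]
The datasets with $L_\alpha=L_\beta$ and $\hat y_\alpha\ne\hat y_\beta$ thus lie in a hypersurface (compare \cite{Pazman,Cox}). For almost every $D$, critical points with equal training error therefore have equal fitted vectors. Now apply Lemma~\ref{lem:ident}(b), taking for $f$ the model with more parameters. By Proposition~\ref{prop:transfer}, its conclusion holds at every critical point of $f$, for almost every $D$.
\end{proof}

Regularity can be dropped. The resulting statement covers, for instance, networks with any analytic activation.

\begin{cor}\label{cor:analytic}
Let $A\subseteq\R^p$ be open, let $f:\R^d\times A\to\R^k$ be analytic, and let $n\ge p+1$. For almost every $D$, critical points of $L$ with the same value realize the same function. In particular, all global minimizers do.
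\end{cor}

\begin{proof}
By Proposition~\ref{prop:ties}, it suffices to find countably many regular models, with $M=0$ and at most $p$ parameters, such that for every $D$ the function of each critical point of $f$ is realized at a critical point of one of them. We use induction on $p$. The case $p=0$ is trivial, and we may assume that $A$ is connected.

Let $s$ be the maximal rank of the linear map $u\mapsto\partial_uf(\cdot;\theta)$ as $\theta$ ranges over $A$. Choose $s$ scalar evaluations $E(\theta)=(f_{j_l}(z^l;\theta))_{l\le s}$ and a minor of order $s$ of $dE$ that is not identically zero. Where this minor is nonzero, $\ker dE$ has dimension $p-s$. It contains the kernel of $u\mapsto\partial_uf$, so the two kernels coincide by maximality of $s$. In analytic coordinates $(E,E')$ on a small box, $f$ is therefore independent of $E'$ and is a regular model in $E$. Countably many such boxes cover the set where the minor is nonzero.

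By Lemma~\ref{lem:zeros}, the remaining parameters lie in countably many charts of analytic hypersurfaces. Restriction to a hypersurface preserves criticality, so the induction hypothesis applies.
\end{proof}

We return to MLPs. The \emph{reduced models} are the family of constant functions, which is regular of size $1$, and the families of irreducible parameters in $\Theta_{m'}$, for all $m'$ with $1\le m'_\ell\le m_\ell$. These are finitely many regular models of size at most $N$. Padding with zeros realizes every network of $\Theta_{m'}$ in $\Theta_m$.

\begin{lem}\label{lem:reduce}
The function of a critical point $\theta\in\Theta_m$ is realized at a critical point of a reduced model. If $\theta$ is reducible, this model can be taken to be the constant one or to have $m'\ne m$.
\end{lem}

\begin{proof}
If the function is constant, the derivative in the output bias shows that it is the mean $\bar y$ of the $y_i$. This is the critical point of the constant model.

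Suppose that the function is nonconstant and $\theta$ is reducible. Then one neuron can be removed without changing the function. A neuron with zero outgoing weights is dropped, one with zero incoming weights is absorbed into the next biases, and one that equals another up to sign is merged with it. Its layer does not become empty, since the function is nonconstant.

Conversely, this neuron can be reinserted in any network of the smaller architecture. Give it the outgoing weights that it has in $\theta$. Keep its incoming weights and bias as in $\theta$ in the first two cases, and tie them to those of its twin in the third. Then compensate in the next biases or in the outgoing weights of the twin. This is an affine map of parameters that preserves the function and sends the smaller parameter to $\theta$. The smaller parameter is therefore critical, and we iterate.
\end{proof}

\begin{prop}\label{prop:irreducible}
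Let $n\ge N+1$. For almost every $D$, every point of $\Om$ is irreducible.
\end{prop}

\begin{proof}
Fix $w\ne0$. If a constant function is optimal, comparison with $\bar y+v\Psi(w\cdot z)$ for small $v$ gives $\sum_i(y_i-\bar y)\Psi(w\cdot x_i)=0$. This nontrivial analytic equation holds only on a null set of datasets.

Any other reducible minimizer gives, by Lemma~\ref{lem:reduce}, an irreducible critical point $\theta\in\Theta_{m'}$ with error $L_*$ and with $m'_\ell<m_\ell$ for some $\ell$. Fix $m'$ and $\ell$. For this smaller network, let $h_i=h^{\ell-1}(x_i)$, and let $B_i$ be the matrix $\partial f/\partial q^{\ell+1}$ at $x_i$. Insert in layer $\ell$ a neuron with incoming weights $w$, bias $b$ and small outgoing weights. The error cannot decrease, so
\[
\sum_{i=1}^nB_i^\top r_i\,\tanh(w\cdot h_i+b)=0\qquad\text{for all }(w,b).
\]
If the $h_i$ are distinct, the $n$ functions $(w,b)\mapsto\tanh(w\cdot h_i+b)$ are linearly independent, and hence $B_n^\top r_n=0$. By Proposition~\ref{prop:transfer}, it remains to show that the $h_i$ are distinct and $B_n^\top r_n\ne0$ almost everywhere on the bundle $\mathcal C$ of this reduced model.

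For almost every $(x,\theta)$, the $h_i$ are distinct and $B_n\ne0$. Indeed, $h_i-h_j$ and $B_n$ are analytic on $\R^{nd}\times\Theta_{m'}$, and they are nonzero when all weights equal $1$ and the inputs have distinct coordinate sums. By Lemma~\ref{lem:ident}(a), we may also assume that $J_{x^-}(\theta)$ is injective.

Fix such a pair and choose $v$ with $B_nv\ne0$. If $B_n^\top r_n$ vanished on the whole fibre $\ker J_x^\top$, we would have
\[
(0,\dots,0,B_nv)\in(\ker J_x^\top)^\perp=\operatorname{im}J_x .
\]
This contradicts the injectivity of $J_{x^-}$. So $B_n^\top r_n=0$ defines a proper subspace of almost every fibre, as required.
\end{proof}

We must also compare minimizers with parameters at infinity. Let $S_x$ be the set of all limits of sequences $F_x(\theta_j)$ with $\|\theta_j\|\to\infty$. The following lemma is a finite-sample counterpart, for generic parameters, of a boundedness theorem of Bioli et al.\ \cite{Bioli} for three-layer perceptrons that converge in a Lebesgue norm.

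\begin{lem}\label{lem:proper}
Let $n\ge N+1$. For almost every $(x,\theta)\in\R^{nd}\times\Theta_m$, we have $F_x(\theta)\notin S_x$.
\end{lem}

\begin{proof}
Fix $x$. The definable set
\[
Q=\{(\theta/\sqrt{1+\|\theta\|^2},F_x(\theta))\mid\theta\in\Theta_m\}
\]
has dimension $p$, and $S_x$ lies in a projection of $\overline Q\setminus Q$. Hence $\dim S_x<p$. On a ball where $F_x$ is injective, the preimage of $S_x$ has dimension less than $p$ and is null. Countably many such balls cover the set where $J_x$ is injective. The condition $F_x(\theta)\in S_x$ is definable in $(x,\theta)$, so Fubini's theorem and Lemma~\ref{lem:ident}(a) finish the proof.
\end{proof}

We can now prove the main result.

\begin{thm}\label{th:main}
Consider a $\tanh$ MLP of any depth and widths, and let $n\ge N+1$. For almost every dataset, and hence with probability one for every target and every $\tau>0$, the following hold.
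\begin{enumerate}
\item[(i)] $L$ has finitely many critical values, and critical points with the same value realize the same function. The irreducible critical points are nondegenerate and finite in number.
\item[(ii)] Either $\Om$ is empty, or it is the $G$-orbit of one irreducible parameter. In the second case it has exactly $\prod_{\ell=1}^H2^{m_\ell}m_\ell!$ points, the Hessian is positive definite at each of them, and there is $\lambda>0$ such that
\begin{equation}\label{eq:growth}
L(\theta)-L_*\ge\lambda\min\{1,\dist(\theta,\Om)^2\}\qquad\text{for all }\theta\in\Theta_m .
\end{equation}
\end{enumerate}
For a three-layer perceptron the hypothesis is $n\ge m(d+2)+2$, whatever the number of outputs.
\end{thm}

\begin{proof}
(i) By Proposition~\ref{prop:transfer}, the critical points of each reduced model are nondegenerate, and hence isolated. They form a definable set, so they are finite in number. Lemma~\ref{lem:reduce} and Proposition~\ref{prop:ties} give the remaining claims.

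(ii) Let $\hat\theta\in\Om$. All minimizers are irreducible by Proposition~\ref{prop:irreducible}, and they realize the same function by (i). Theorem~\ref{th:known}(b) gives $\Om=G\hat\theta$, and $G$ acts freely on this orbit. A nondegenerate minimum has positive definite Hessian.

It remains to prove \eqref{eq:growth}. For fixed $x$, let $K$ be the closure of $F_x(\Theta_m)$. The locally Lipschitz function $\frac12\dist(y,K)^2$ is differentiable almost everywhere. At a point of differentiability, its gradient equals $y-\hat y$ for every nearest point $\hat y\in K$, so the nearest point is unique. Uniqueness is a definable condition on $D$, and it therefore holds for almost every $D$. By Lemma~\ref{lem:proper} and Proposition~\ref{prop:transfer}, we may also assume that $F_x(\hat\theta)\notin S_x$.

Now let $L(\theta_j)\to L_*$. The sequence $F_x(\theta_j)$ is bounded, and each of its accumulation points is a nearest point of $K$ to $y$. It therefore converges to $F_x(\hat\theta)\notin S_x$. Hence $(\theta_j)$ is bounded, and $\dist(\theta_j,\Om)\to0$. So $L-L_*$ has a positive lower bound outside any neighbourhood of $\Om$. Inside a small neighbourhood, \eqref{eq:growth} follows from Taylor's formula.
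\end{proof}

Part (i) says that there are finitely many critical levels at which a plateau can form, and that the level determines the function. Part (ii) determines the end of training for every trajectory that comes close to the optimal error.

\begin{cor}\label{cor:dynamics}
Let $n\ge N+1$. For almost every $D$ there is $\varepsilon>0$ such that $U=\{L<L_*+\varepsilon\}$ has the following properties.
\begin{enumerate}
\item[(a)] If $\Om\ne\emptyset$ and $\eta$ is small enough, every gradient descent trajectory that enters $U$ converges geometrically to a point of $\Om$.
\item[(b)] If $\Om=\emptyset$, every trajectory that satisfies \eqref{eq:SD} and enters $U$ has $\|\theta(t)\|\to\infty$.
\end{enumerate}
In particular, if every initial condition has a bounded trajectory satisfying \eqref{eq:SD}, as assumed in \cite{MS}, then $\Om$ is exactly one orbit.
\end{cor}

\begin{proof}
(a) Choose balls around the points of $\Om$ on which $\alpha I\preceq\nabla^2L\preceq\beta I$, with $\alpha>0$. For $\eta\le1/\beta$, the gradient step contracts each ball towards its centre by the factor $1-\eta\alpha$. By \eqref{eq:growth}, these balls cover $U$ when $\varepsilon$ is small.

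(b) By Theorem~\ref{th:main}(i), we can choose $\varepsilon$ so that all critical values exceed $L_*+\varepsilon$. Under \eqref{eq:SD}, the error is nonincreasing and the gradient tends to zero. An accumulation point of the trajectory would be a critical point in $U$, which is impossible.
\end{proof}

When the target is a generic network of the same architecture, existence can be proved without any assumption on the trajectories.

\begin{thm}\label{th:exist}
Fix a density $\rho$. For almost every $\theta^*\in\Theta_m$ the following holds with $T=f(\cdot;\theta^*)$. Let $P_{n,\tau}$ be the probability that $\Om$ is not exactly one orbit. For each $n\ge N+1$, we have $P_{n,\tau}\to0$ as $\tau\to0$. Moreover, there are $c,C>0$, independent of $n$ and $\tau$, such that
\[
P_{n,\tau}\le e^{-cn}+Cn^Ce^{-cn/\tau^2}\qquad(n\ge N+1,\ \tau>0).
\]
\end{thm}

\begin{proof}
By Theorem~\ref{th:main}, $P_{n,\tau}$ is the probability that $\Om$ is empty. Put $\Delta(\theta)=F_x(\theta)-F_x(\theta^*)$, so that
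\begin{equation}\label{eq:basic}
2n\,(L(\theta)-L(\theta^*))=\|\Delta(\theta)\|^2-2\langle\xi,\Delta(\theta)\rangle .
\end{equation}
If this is positive outside a ball, then $\Om\ne\emptyset$.

Call a tuple of inputs \emph{$R$-separating} if $\|\Delta(\theta)\|\ge1/R$ whenever $\|\theta\|\ge R$. This property is preserved when $R$ increases. By Lemma~\ref{lem:proper} and Fubini's theorem, for almost every $\theta^*$ and all $n\ge N+1$, almost every $n$-tuple is $R$-separating for some $R$. Fix such a $\theta^*$. For an $R$-separating tuple, $\|\xi\|<1/(2R)$ implies $\Om\ne\emptyset$. Dominated convergence gives the first claim.

Choose $R$ so that a random $(N+1)$-tuple is $R$-separating with probability at least $1/2$. The sample contains $B=\lfloor n/(N+1)\rfloor$ disjoint such tuples. By Hoeffding's inequality, at least $B/4$ of them are $R$-separating, except with probability at most $e^{-B/8}$. In that case, for a constant $c_1>0$,
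\begin{equation}\label{eq:far}
\|\Delta(\theta)\|\ge c_1\sqrt n\qquad\text{whenever }\|\theta\|\ge R .
\end{equation}

Fix $x$ satisfying \eqref{eq:far}, and let $\mathcal U$ be the set of unit vectors $\Delta(\theta)/\|\Delta(\theta)\|$ with $\|\theta\|\ge R$. The sets
\[
\{(z,j,t)\mid\gamma\,(f_j(z;\theta)-T_j(z))>t\},\qquad(\gamma,\theta)\in\R\times\Theta_m,
\]
form a definable family. By the Sauer--Shelah lemma, they have at most $C_1n^{C_1}$ traces on the points $(x_i,j,l/n)$, where $l$ ranges over the integers with $|l|\le n$. Here $C_1$ does not depend on $x$. Two vectors of $\mathcal U$ with the same trace differ by at most $1/n$ in each coordinate, hence by at most $k$ in the $\ell^1$ norm. Choose one representative for each trace that occurs.

Let $t_0=c_1\sqrt n/(2k+2)$. Except with probability at most
\[
(C_1n^{C_1}+2nk)\,e^{-t_0^2/(2\tau^2)},
\]
we have $\|\xi\|_\infty<t_0$ and $\langle\xi,u\rangle<t_0$ for all representatives $u$. Then $\langle\xi,u\rangle<(k+1)t_0=c_1\sqrt n/2$ for all $u\in\mathcal U$. By \eqref{eq:far}, the expression \eqref{eq:basic} is positive for $\|\theta\|\ge R$.
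\end{proof}

\section{Minimal models and sharpness}\label{sec:minimal}

\subsection{The Fukumizu--Amari model}

The minimal model of \cite{MS} is $v_1\tanh(w_1z)+v_2\tanh(w_2z)$, which has no biases.

\begin{cor}
Theorem~\ref{th:main} and Corollary~\ref{cor:dynamics} hold for three-layer perceptrons without biases, with $N=m(d+1)$. For the minimal model and $n\ge5$, the overfitting region is almost surely either empty or a set of eight nondegenerate attractors that realize one function.
\end{cor}

\begin{proof}
Theorem~\ref{th:known} restricts to parameters with zero biases. The reduced models now have size at most $m(d+1)$, and the constant model is replaced by the zero function. In the proof of Proposition~\ref{prop:irreducible}, replace $\bar y$ and $b$ by $0$. The functions $w\mapsto\tanh(w\cdot x_i)$ are linearly independent when $x_i\ne0$ and $x_i\ne\pm x_j$ for $i\ne j$, which holds for almost every $x$. The other steps are unchanged.
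\end{proof}

\subsection{Optimality of the sample threshold}

\begin{thm}\label{th:sharp}
Consider an MLP with biases and one output. Suppose that $d\ge2$, or that $d=H=1$ and $m\ge2$. For every $n\le p$, there is a nonempty open set of datasets for which $\Om$ contains at least two $G$-orbits.
\end{thm}

\begin{proof}
If $n<p$, take an irreducible $\theta$ and inputs for which $J_x(\theta)$ has rank $n$. For all datasets near $(x,F_x(\theta))$, the parameters with zero error contain a manifold of dimension $p-n$, and hence infinitely many orbits.

Let $n=p$. Call $(x,\theta,\theta')$ a \emph{double fit} if $F_x(\theta)=F_x(\theta')$, both Jacobians are invertible, and $f(\cdot;\theta)\ne f(\cdot;\theta')$. By the implicit function theorem, every dataset near $(x,F_x(\theta))$ is then interpolated by two different functions. So it suffices to construct a double fit.

\emph{Case $d\ge2$.} Put $\delta=f(\cdot;\theta)-f(\cdot;\theta')$. We will place the inputs on the hypersurface $\delta=0$. Consider the vector fields
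\[
X_l=(\partial_{z_d}\delta)\,\partial_{z_l}-(\partial_{z_l}\delta)\,\partial_{z_d},\qquad l<d .
\]
Near a point $z$ with $\partial_{z_d}\delta(z)\ne0$, they form a tangent frame of the level set $Z$ of $\delta$ through $z$. An analytic function vanishes on the germ of $Z$ at $z$ exactly when all its iterated derivatives $X_I$, including that of order zero, vanish at $z$. Hence the $p$ functions $\partial_{\theta_j}f(\cdot;\theta)$ are independent on this germ exactly when, for some words $I_1,\dots,I_p$,
\[
\Gamma(z,\theta,\theta'):=\det\big(X_{I_i}\partial_{\theta_j}f(z;\theta)\big)_{i,j}\ne0 .
\]
For fixed words, $\Gamma$ is analytic on $\R^d\times\Theta_m^2$.

We show that $\Gamma\not\equiv0$ for some choice of words. Write $z=(z',z_d)$. Let $\theta$ be an irreducible network with input $z'$, extended by zero weights for $z_d$, and let $\varphi(z')$ be its function. Let $\theta'$ realize $\Psi(z_d)$. A derivative of $f$ at $\theta$ in a direction $u$ has the form
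\[
g_0(z')+z_d\,g_1(z').
\]
Here $g_0$ is a parameter derivative of the network with $d-1$ inputs. The function $g_1$ is a combination of its derivatives in the first-layer biases, whose coefficients are the components of $u$ on the weights of $z_d$. By Theorem~\ref{th:known}(a), $g_0=g_1=0$ only if $u=0$.

Choose $z'_0$ with $\nabla\varphi(z'_0)\ne0$. Take analytic coordinates $(\sigma,\omega)$ on a small box around it, with $\sigma=\varphi(z'_0)-\varphi(z')$. Over the half-box $\sigma>0$, the connected analytic graph
\[
z_d=\Psi^{-1}(\Psi(\infty)-\sigma)
\]
lies in a level set of $\delta$, and $\partial_{z_d}\delta\ne0$ on it. Since $\Psi(\infty)-\Psi(t)$ is asymptotic to a positive multiple of $e^{-2t}$, we have $z_d=-\frac12\log\sigma+O(1)$ as $\sigma\downarrow0$.

If $g_0+z_dg_1$ vanishes on a germ of this graph, it vanishes on the whole graph. For fixed $\omega$, a quotient of two functions analytic at $\sigma=0$ cannot grow logarithmically. Thus $g_1(\cdot,\omega)\equiv0$ for every $\omega$. It follows that $g_1=g_0=0$ and $u=0$. This proves that $\Gamma\not\equiv0$ for suitable words.

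By analyticity, we can now choose $z$ and irreducible $\theta,\theta'$ with
\[
\Gamma(z,\theta,\theta')\,\Gamma(z,\theta',\theta)\,\partial_{z_d}\delta(z)\ne0 .
\]
These conditions do not involve the output biases, so we may also arrange that $\delta(z)=0$. On a small connected piece $Z$ of $\{\delta=0\}$ through $z$, the parameter derivatives are independent both at $\theta$ and at $\theta'$. Therefore $\det J_x(\theta)$ and $\det J_x(\theta')$ are nonzero analytic functions of $x\in Z^p$. A point where both are nonzero gives a double fit.

\emph{Case $d=H=1$, $m=2$.} Here $p=7$. Take the inputs $-1,1,2,3,-\epsilon,0,\epsilon$, and write the network as
\[
g(z)+\tilde v\tanh(\tilde wz/\epsilon+\tilde b),\qquad g(z)=c+v\tanh(w(z-2)+b),
\]
with $w,\tilde w>0$. As $\epsilon\to0$, the map from these seven parameters to the seven outputs converges locally in $C^1$ to the map $F^0$ with components
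\[
g(z)+\tilde v\sign z\quad(z=-1,1,2,3),\qquad g(0)+\tilde v\tanh(\tilde wu+\tilde b)\quad(u=-1,0,1).
\]
Consider the curve, parametrized by $w>0$, on which
\[
b=\tilde b=0,\qquad v=\frac1{\tanh w},\qquad c=-\tilde v=\frac{\tanh2w}{\tanh w}>1,\qquad\tanh\tilde w=\frac1{2c}.
\]
Along it,
\[
F^0=\big(\Phi(w),-1,0,1,\tfrac12,0,-\tfrac12\big),\qquad\Phi(w)=\frac{2\tanh2w-\tanh3w}{\tanh w}.
\]

We claim that $dF^0$ is invertible on this curve wherever $\Phi'(w)\ne0$. Take a variation with $\dot w=0$ that fixes the last six components to first order. The components at $z=2+u$ give
\[
\dot c+\dot{\tilde v}+\dot v\tanh(wu)+v\dot b\sech^2(wu)=0,\qquad u=-1,0,1.
\]
Separating even and odd parts yields $\dot v=\dot b=\dot c+\dot{\tilde v}=0$. The even part of the last three components then gives $\dot c+\tilde v\dot{\tilde b}\sech^2(\tilde wu)=0$, so $\dot c=\dot{\tilde b}=\dot{\tilde v}=0$. Their odd part gives $\dot{\tilde w}=0$. The kernel of the differential of the last six components is therefore the tangent line of the curve, and the claim follows.

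We have $\Phi(w)=1+4w^2+O(w^4)$ near $0$, and $\Phi(w)\to1$ as $w\to\infty$. Some regular value of $\Phi$ is thus attained at two points $w\ne w'$. For small $\epsilon$, both solutions persist, with invertible Jacobians. On $z>0$ their functions tend to $\tanh(w(z-2))/\tanh w$ and $\tanh(w'(z-2))/\tanh w'$, which differ. This gives a double fit.

\emph{Case $d=H=1$, $m>2$.} Start from a double fit $(x,\theta,\theta')$ with $m-1$ neurons, and fix $z_0>\max_ix_i$. Add the three inputs $z_0+\epsilon u$, for $u=-1,0,1$, and the term
\[
\tilde v\,\big(1+\tanh(\tilde w(z-z_0)/\epsilon+\tilde b)\big),\qquad\tilde w>0.
\]
As $\epsilon\to0$, the output map converges locally in $C^1$ to
\[
\big(F_x(\theta),\ f(z_0;\theta)\mathbf 1+E(\tilde v,\tilde w,\tilde b)\big),\qquad E=\big(\tilde v(1+\tanh(\tilde wu+\tilde b))\big)_{u=-1,0,1}.
\]
Separating even and odd parts shows that $dE$ is invertible at $(1,1,0)$. Since $E$ is linear in $\tilde v$, the values it takes at points with invertible differential contain an open cone. Choose the three new labels $\tilde y$ so far inside this cone that it contains both $\tilde y-f(z_0;\theta)\mathbf 1$ and $\tilde y-f(z_0;\theta')\mathbf 1$.

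The limiting system then has two solutions with invertible block triangular Jacobians, and these persist for small $\epsilon$. On $z<z_0$ their functions tend to $f(\cdot;\theta)$ and $f(\cdot;\theta')$, which differ there by analyticity. This completes the induction.
\end{proof}

Take a double fit, set $T=f(\cdot;\theta)$, and let $\rho$ be positive everywhere. With $n=p$ samples, the probability of two inequivalent minimizers then stays bounded away from zero as $\tau\to0$. Thus small noise and the existence of a minimizer, which are the two properties used in the proof of \cite[Theorem~3.1]{MS}, do not give uniqueness at $n=p$.

\subsection{One neuron}

The only three-layer perceptron with one output that Theorem~\ref{th:sharp} omits has $d=m=1$, so that $p=4$. In this case $n=4$ does suffice. For almost every $D$, the optimal fitted vector is unique and no constant is optimal, by the arguments in the proofs of Theorem~\ref{th:main} and Proposition~\ref{prop:irreducible}. If two nonconstant networks agree at four points, their derivatives agree at three. Then $\cosh(wz+b)-C\cosh(w'z+b')$ has three zeros for some $C>0$. This exponential sum has at most two sign changes in its coefficients, so it vanishes identically by Descartes' rule. The two functions therefore coincide, and Theorem~\ref{th:known}(b) gives a single orbit. For $n<4$, uniqueness fails by the first paragraph of the proof of Theorem~\ref{th:sharp}.

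The same network shows that the empty alternative in Theorem~\ref{th:main} cannot be removed, a phenomenon known from \cite{LMQ}. Let $n\ge5$ and $x_1<\dots<x_n$. Take $y$ close to $(0,0,1,\dots,1)$, with $y_1>y_2$ and $y_3>\dots>y_n$. The unique nearest monotone vector is the step given by the means of these two blocks. It is a limit of fitted vectors, but every fitted vector is constant or strictly monotone. Hence $\Om=\emptyset$. Emptiness is invariant under scaling of $y$, so for $T=0$ it has a positive probability that does not depend on $\tau$.

\section{Conclusion}\label{sec:conclusion}

With $N+1$ noisy samples, a $\tanh$ perceptron of any depth almost surely has at most one overfitting solution up to symmetry. When this solution exists, it is nondegenerate and, for small step sizes, attracts every trajectory that comes close to the optimal error. For three-layer perceptrons with biases and one output, the question of \cite{MS} about sharp conditions has a complete answer in terms of sample size: there is at most one minimizing orbit for almost every dataset exactly when $n\ge p+1$, except for $d=m=1$, where the condition is $n\ge p$.

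Several questions remain open. We do not claim that $N+1$ is optimal for several outputs, for networks without biases, or for deep networks with a single input. We have not determined the probability that a minimizer exists when the network is wider than the target. Nor do our results say that gradient descent from an arbitrary initial condition reaches the global minimum.

\end{document}
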